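\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\fit}{fit}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Four Stored Predictions Suffice for\\ Exact Agentic Information Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the memory needed for exact aggregation in the networked learning model of Kearns, Roth, and Ryu (SODA 2026). Agents act one after another. Each sees one of $d$ features and some earlier predictions, fits a common label by least squares, and releases nothing but its own prediction. Aggregation is exact if the last prediction is the best linear predictor from all the features. Bateni et al.\ (2026) found the optimal depth and number of agents for exact aggregation with a bounded number of parents. Their networks keep linearly many predictions for later use.

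We ask how many predictions must be kept at one time, and call this number the \emph{width}. We show that width four suffices for every $d$. One fixed network of width four, with three parents per agent and at most $d^3$ agents, is exact for every distribution with finite second moments.

A little more width removes most of these agents. At width $w\ge5$, at most $32\,d^{2+1/(2^{w-4}-1)}$ agents suffice. In particular, the optimal number $O(d^2)$ is attained at width $\log_2\log_2d+O(1)$. Both results extend to two parents per agent, with much larger constants. Width one is known to be insufficient, and widths two and three remain open.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When several learners work on a task in turn, their conclusions have to be kept until the learners that need them have acted. In a multi-agent AI system, they may sit in a shared context or travel in a message from one model to the next. In social learning, they are the past opinions that people still remember. Such memory is limited, and a new conclusion often replaces an old one. Can a group that remembers only a few predictions at a time match a learner that has all the data? If it can, how much extra work does forgetting cause?

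We study these questions in the model of Kearns, Roth, and Ryu \cite{KRR}. A distribution over features $x_1,\ldots,x_d$ and a label $Y$ is fixed, and the agents are the vertices of a directed acyclic graph. An agent regresses $Y$ on the features it observes and on the predictions of its parents. Its children see the resulting prediction. The benchmark is the \emph{global predictor} $f^*$, the regression of $Y$ on all $d$ features. A network is \emph{exact} on a distribution if its output agent predicts $f^*$.

Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam \cite{Networks} let a designer choose the network, with one feature per agent. For $d\ge3$, they prove that one parent per agent cannot guarantee exact aggregation. With two or three parents, they give a fixed network with $O(d^2)$ agents and depth $O(d\log d)$ that is exact on every distribution. A designer who knows the distribution can lower the depth to $O(d)$. They match these bounds with lower bounds.

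A bound on the number of parents limits what one agent reads. It does not limit what the network stores. The fixed network of \cite{Networks} runs $d-1$ rounds and combines the result of each round with the results of all earlier rounds. Their adaptive network maintains a prediction for every feature that has not yet been selected. Both therefore store linearly many predictions, which is comparable to storing the features themselves.

There is a reason to suspect that this much memory is needed. An exact prediction has a residual orthogonal to all $d$ features. An agent makes its residual orthogonal to its own few inputs, and in doing so it usually destroys the orthogonality that earlier agents obtained. The stored predictions are what allows this orthogonality to be restored. Iterative solvers such as conjugate gradients manage with a few vectors, but they form linear combinations with prescribed coefficients. An agent cannot do that, since it always returns the best fit from its inputs.

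We define the \emph{width} of a network as the largest number of predictions stored at one time, when the agents act in the best order (Definition~\ref{def:width}). We ask which widths allow exact aggregation, and how many agents suffice at each width.

\subsection{Our results}
\label{subsec:results}

Table~\ref{tab:main} lists the bounds. All our networks are in the oblivious designer setting of \cite{Networks}: they are fixed before the distribution is chosen. They are exact whenever second moments are finite, with no assumption of normalization or general position.

\begin{table}[htbp]
\centering
\caption{Fixed networks that are exact on every distribution, for $d\ge3$ features, one feature per agent, and at most three parents per agent.}
\label{tab:main}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
Width & Number of agents & Source\\
\midrule
$1$ & no such network & \cite[Theorem 4.1]{Networks}\\
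$O(d)$ & at most $4d^2$ & \cite[Theorem 5.1]{Networks}\\
any & at least $d(d-1)/12$ & \cite[Theorem 7.1]{Networks}\\
\midrule
$4$ & at most $d^3$ & Theorem~\ref{thm:four}\\
$w\ge5$ & at most $32\,d^{2+1/(2^{w-4}-1)}$ & Theorem~\ref{thm:tradeoff}\\
$4+\lceil\log_2(1+\log_2d)\rceil$ & at most $64d^2$ & Theorem~\ref{thm:tradeoff}\\
\bottomrule
\end{tabular}
\end{table}

We first show that the width does not have to grow with $d$. Four stored predictions suffice (Theorem~\ref{thm:four}). One of them, which we call an \emph{anchor}, makes a chain of agents act as a fixed linear map up to scale. The other three carry a conjugate gradient iteration for this map. The construction also works when parties hold arbitrary sets of features and can talk only along the edges of a connected graph. A single message containing four predictions then reaches $f^*$ in finitely many steps, although no party remembers anything between visits (Theorem~\ref{thm:parties}).

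We then reduce the number of agents (Theorem~\ref{thm:tradeoff}). The exponent of $d$ is $7/3$ at width six and $15/7$ at width seven, and each further stored prediction more than halves its distance from two. Thus $O(d^{2+\eps})$ agents suffice at width $\log_2(1/\eps)+O(1)$, for every $0<\eps\le1$. The optimal number $\Theta(d^2)$, previously attained at linear width, is attained at width $\log_2\log_2d+O(1)$.

Finally, the two-parent gadget of \cite{Networks} carries these bounds over to two parents per agent. It adds a constant to the width and multiplies the number of agents by a constant (Theorem~\ref{thm:two}).

The least width that suffices for every $d$ is therefore two, three, or four, and we do not determine which. We also leave open whether $O(d^2)$ agents suffice at constant width.

\section{Preliminaries}
\label{sec:preliminaries}

The features $x_1,\ldots,x_d$ and the label $Y$ are real random variables with finite second moments. We treat them as vectors in $L^2$, with $\ip uv=\mathbb E[uv]$ and $\MSE(u)=\nrm{Y-u}^2$. For $I\subseteq[d]=\{1,\ldots,d\}$, we write $x_I$ for the list of features indexed by $I$. All subspaces below are finite-dimensional. The orthogonal projection onto a subspace $V$ is $P_V$, and $Q_Vu=u-P_Vu$.

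We write $\fit(V)=P_VY$ for the best prediction in $V$. When $\fit$ is given a list of vectors and subspaces, it refers to their joint span. An agent observing $x_i$ and receiving $u$ and $v$ thus predicts $\fit(x_i,u,v)$, and $f^*=\fit(x_{[d]})$. A \emph{network} consists of a directed acyclic graph of agents, the features they observe, and an output agent. Except in Section~\ref{subsec:parties}, each agent observes one feature. We write $\Pa(A)$ for the parents of an agent $A$, and we discard agents with no path to the output.

\subsection{Projection}

The vector $\fit(V)$ is the unique minimizer of $\MSE$ over $V$. It is also the unique $v\in V$ with $Y-v\perp V$. For subspaces $W\subseteq V$, it follows that
\begin{equation}
\label{eq:nested}
 P_W\fit(V)=\fit(W),\qquad\text{and}\qquad
 \fit(W)=\fit(V)\ \text{ if }\fit(V)\in W.
\end{equation}
We use two more elementary facts, proved in Appendix~\ref{app:preliminaries}. The first lets an agent omit inputs that its parents have already taken into account.

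\begin{lemma}
\label{lem:omit}
Let $K'\subseteq K$ be subspaces with $\fit(K)\in K'$. If $Y-u\perp K$ and $Y-v\perp K$, then $\fit(K',u,v)=\fit(K,u,v)$.
\end{lemma}

\begin{lemma}
\label{lem:product}
Let $W_1,\ldots,W_m$ be subspaces of $V$. The map
\begin{equation}
\label{eq:T}
 T=Q_{W_1}\cdots Q_{W_{m-1}}Q_{W_m}Q_{W_{m-1}}\cdots Q_{W_1}
\end{equation}
sends $V$ to $V$ and is self-adjoint. For $v\in V$, we have $\ip v{Tv}<\nrm v^2$ unless $v$ is orthogonal to every $W_i$.
\end{lemma}

\subsection{Width}

\begin{definition}[Width]
\label{def:width}
Let $A_1,\ldots,A_N$ be a topological order of a network. The prediction of $A_i$ is \emph{stored} after step $t\ge i$ if $A_i$ is the output agent or has a child $A_j$ with $j>t$. The width of the order is the largest number of predictions stored after any step. The \emph{width} of the network is the least width of a topological order.
\end{definition}

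Equivalently, a network of width $w$ runs on a board with $w$ slots. Each agent reads some slots, fits the label, and writes its prediction into one slot, erasing what was there.

Such a network can also be drawn with at most $w$ agents per layer and edges only between consecutive layers. Layer $t$ holds the predictions stored after step $t$. To carry a prediction to the next layer, we use an agent that observes the same feature as its only parent, and so repeats that parent's prediction.

At width $w$, no agent has more than $w$ parents. A network of width one is therefore a path. For $d\ge3$, no path is exact on every distribution \cite[Theorem 4.1]{Networks}. Moreover, for each $d\ge2$ there is a distribution on which every exact network satisfies
\[
 \sum_{i=1}^N\binom{|\Pa(A_i)|+1}{2}\ge\binom d2
\]
\cite[Theorem 7.1]{Networks}. This gives $N\ge d(d-1)/12$ with three parents, and $N=\Omega(d^2)$ at every fixed width. We do not optimize depth. In the layered form, the same inequality shows that a fixed width forces $\Omega(d^2)$ layers.

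\section{Related Work}
\label{sec:related}

The model is due to \cite{KRR}, who bound the excess error along a path on which every $M$ consecutive agents see all the features. Pal \cite{Pal} improves the lower bound for such paths, and Bateni et al.\ \cite{Rates} show that the worst-case error at depth $D\ge M^2$ is $\Theta(M^2/D)$. These results concern approximate aggregation. Bateni et al.\ \cite{Sketch} reduce communication on a finite sample by sketching each prediction. They shorten the predictions, whereas we bound how many are held at once. The closest work is \cite{Networks}, described in Section~\ref{sec:introduction}. We take the design problem, the lower bounds, and the two-parent gadget from that paper.

Exact learning in finite time is known for Bayesian agents who exchange Gaussian estimates on a graph \cite{DVZ,MOT}. Those agents remember everything they have heard, and the proofs count the dimensions that their memories span. Our notion of width is the register count of a computation graph \cite{Sethi}. The power of constant width in other models \cite{Barrington,BC} is a precedent for our question. Those constructions use invertible steps, which are not available here because error cannot increase along an edge.

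Our tools come from numerical linear algebra. Bj\"orck and Elfving \cite{BE} apply conjugate gradients \cite{HS} to a symmetric product of projections. Gearhart and Koshy \cite{GK} accelerate products of projections by a line search that minimizes the error. Hegland and Rieger \cite{HR} show that searching over all earlier iterates in this way gives a Krylov method that terminates without breakdown. Lemma~\ref{lem:recurrence} is a minimal-error form of the method of parallel tangents \cite{SBK}, with a deflated subspace as in \cite{Nicolaides}. We prove it because we need this particular form, but its mechanism is classical. Our contribution is the use of anchors to make least-squares agents carry out such an iteration, together with the merge and the recursion of Section~\ref{sec:fewer}.

\section{Width four}
\label{sec:four}

\begin{theorem}
\label{thm:four}
For every $d\ge1$, there is a network of width at most four, with at most three parents per agent and at most $d^3$ agents, that is exact on every distribution with finite second moments.
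\end{theorem}

The network adds the features one at a time. Given $a=\fit(x_1,\ldots,x_k)$ and no other stored prediction, it computes $\fit(x_1,\ldots,x_{k+1})$. We describe the two ingredients of this step and then the step itself. The proofs are in Appendix~\ref{app:four}.

\subsection{Sweeps with an anchor}

An agent observing $x_i$ and receiving $u$ predicts $\alpha u+\beta x_i$, where both coefficients depend on $u$. A chain of such agents is in general not a linear function of its input, even up to scale. We make it one by giving every agent in the chain a suitable second parent.

To \emph{sweep} a prediction $u_0$ through subspaces $W_1,\ldots,W_m$ is to compute
\[
 u_i=\fit(W_i,u_{i-1})\qquad(i=1,\ldots,m)
\]
and return $u_m$. We call $a$ an \emph{anchor} for these subspaces if $\fit(W_i)=a$ for every $i$. For example, $a=\fit(x_1,\ldots,x_k)$ is an anchor for the subspaces $\spn\{x_i,a\}$ with $i\le k$, by \eqref{eq:nested}. In the corresponding sweep, the $i$th agent observes $x_i$ and receives $a$ and $u_{i-1}$.

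\begin{lemma}
\label{lem:sweep}
Let $a$ be an anchor for $W_1,\ldots,W_m$, and suppose that $\MSE(u_0)\le\MSE(a)$. Then the sweep of $u_0$ through these subspaces returns
\[
 a+\tau\,Q_{W_m}\cdots Q_{W_1}u_0
\]
for some $\tau>0$.
\end{lemma}

All of the nonlinearity is now in the number $\tau$. An agent that receives both the result and $a$ is unaffected by $\tau$, since its fit depends only on the span of its inputs. The hypothesis on the error rules out $\tau=0$. This is why special distributions will need no separate treatment.

\subsection{A short recurrence}

The next lemma finds the fit from a large space $V$ using only fits from a smaller space $K$ and two further vectors.

\begin{lemma}
\label{lem:recurrence}
Let $K\subseteq V$ be subspaces, let $g=\fit(V)$, and let $T\colon V\to V$ be a self-adjoint linear map. Suppose that
\begin{enumerate}
\item[(i)] $g-Tg\in K$, and
\item[(ii)] $\ip v{Tv}<\nrm v^2$ for every nonzero $v\in V$ orthogonal to $K$.
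\end{enumerate}
Set $q_{-1}=q_0=\fit(K)$, and for $j\ge0$ set
\begin{equation}
\label{eq:recurrence}
 y_j=\fit(K,q_j,Tq_j),\qquad q_{j+1}=\fit(K,q_{j-1},y_j).
\end{equation}
Then $q_j=g$ for every $j\ge\dim V-\dim K$.
\end{lemma}

The proof shows that $q_j=\fit(K,Tq_0,\ldots,Tq_{j-1})$. In other words, the recurrence does as well as a learner that stores the whole history. Because $T$ is self-adjoint, the new direction found in round $j$ is already orthogonal to $q_0,\ldots,q_{j-1}$, so the older predictions can be erased.

\subsection{Adding one feature}
\label{subsec:extend}

We describe the step in a form that we can reuse. A \emph{block} is the span of the features that one agent observes, possibly together with one earlier prediction. An agent \emph{reads} a block by observing these features and receiving this prediction. For Theorem~\ref{thm:four}, every block is the span of a single feature.

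Let $U_1,\ldots,U_m,U$ be blocks, and suppose that $a=\fit(U_1,\ldots,U_m)$ is stored. Put $W_i=U_i+\spn\{a\}$. The \emph{extension gadget} with $\rho$ rounds works as follows.
\begin{enumerate}
\item One agent computes $q_0=\fit(U,a)$. We also call this prediction $q_{-1}$.
\item For $j=0,\ldots,\rho-1$, sweep $q_j$ through the $2m-1$ subspaces $W_1,\ldots,W_m,\ldots,W_1$, and call the result $u$. Two more agents then compute
\[
 y_j=\fit(U,a,q_j,u),\qquad q_{j+1}=\fit(U,a,q_{j-1},y_j).
\]
\end{enumerate}
The output is $q_\rho$.

\begin{lemma}
\label{lem:extend}
If $\rho\ge\dim(U_1+\cdots+U_m)$, the extension gadget outputs $\fit(U_1,\ldots,U_m,U)$. It has $1+\rho(2m+1)$ agents. Apart from predictions that belong to the blocks, it stores at most four predictions, including $a$.
\end{lemma}

The four predictions are $a$, $q_{j-1}$, $q_j$, and the one being swept. The gadget follows \eqref{eq:recurrence} with $K=U+\spn\{a\}$ and with $T$ as in \eqref{eq:T}. Condition (i) holds because $g-Tg=a$. Adding $x_{k+1}$ takes $O(k^2)$ agents, and summing over $k$ gives Theorem~\ref{thm:four}.

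\subsection{Parties on a communication graph}
\label{subsec:parties}

The blocks in the extension gadget may repeat and may contain many features. A sweep can therefore follow a walk in a given graph.

\begin{theorem}
\label{thm:parties}
Let $n$ parties be the vertices of a connected undirected graph. Suppose that party $v$ holds the features $x_{S_v}$, and that the sets $S_v$ cover $[d]$. There are parties $v_1,\ldots,v_N$, with $N=O(n^2d)$ and consecutive parties equal or adjacent, and a network $A_1,\ldots,A_N$ in which $A_t$ observes $x_{S_{v_t}}$, such that the following holds. The order $A_1,\ldots,A_N$ has width at most four, each agent has at most three parents, and the network is exact on every distribution with finite second moments.
\end{theorem}

Here the stored predictions form one message that moves along the walk. The party holding the message fits the label, replaces one of the four predictions, and keeps nothing once the message has left.

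\section{Fewer agents with more width}
\label{sec:fewer}

\begin{theorem}
\label{thm:tradeoff}
For every $d\ge2$ and every integer $w\ge5$, there is a network of width at most $w$, with at most three parents per agent and at most
\[
 32\,d^{\,2+1/(2^{w-4}-1)}
\]
agents, that is exact on every distribution with finite second moments. In particular, $64d^2$ agents suffice at width $4+\lceil\log_2(1+\log_2d)\rceil$.
\end{theorem}

The network of Section~\ref{sec:four} spends a quadratic number of agents on each new feature. We show that a quadratic number is enough to add a whole set of features, once that set has an anchor of its own. The proofs are in Appendix~\ref{app:fewer}.

\subsection{Merging two sets of features}
\label{subsec:merge}

Let $I$ and $J$ be disjoint nonempty subsets of $[d]$. After relabeling, $I=\{1,\ldots,k\}$ and $J=\{k+1,\ldots,m\}$. Let $f$ be an earlier prediction or zero, and suppose that we have stored
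\begin{equation}
\label{eq:anchors}
 a=\fit(f,x_I),\qquad b=\fit(a,x_J).
\end{equation}
We want $g=\fit(f,x_{I\cup J})$. The prediction $f$ is included so that $a$, $b$, and $g$ are all fits from one prediction and a set of features. This will allow a recursion. Define
\[
 W_i=
 \begin{cases}
 \spn\{x_1,a,f\},&i=1,\\
 \spn\{x_i,a\},&1<i\le k,\\
 \spn\{x_i,a,b\},&k<i\le m.
 \end{cases}
\]
Then $a$ is an anchor for the first $k$ subspaces, and $b$ is an anchor for the others.

A sweep through $W_1,\ldots,W_m,\ldots,W_1$ changes anchors twice. The change from $a$ to $b$ is harmless, since $Q_{W_{k+1}}$ removes $a$. The change back leaves an unwanted multiple of $Q_{W_1}\cdots Q_{W_k}b$ in the result. We cannot control its coefficient, but its direction is the same in every round. We therefore compute this direction once and include it in the space $K$ of Lemma~\ref{lem:recurrence}. The same vector turns out to be the one that condition (i) requires.

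The \emph{merge gadget} works as follows.
\begin{enumerate}
\item Sweep $b$ through $W_k,\ldots,W_1$. Call the result $q_0$, and also $q_{-1}$.
\item For $j=0,\ldots,m-1$, sweep $q_j$ through $W_1,\ldots,W_m,\ldots,W_1$, and call the result $u$. Three more agents then compute
\[
 \hat u=\fit(x_1,a,q_0,u),\qquad
 y_j=\fit(x_1,q_0,q_j,\hat u),\qquad
 q_{j+1}=\fit(x_1,q_0,q_{j-1},y_j).
\]
\end{enumerate}
The output is $q_m$.

\begin{lemma}
\label{lem:merge}
Given the predictions in \eqref{eq:anchors}, the merge gadget outputs $\fit(f,x_{I\cup J})$. It has at most $4m^2$ agents, each with one feature and at most three parents. Apart from $f$, it stores at most six predictions, including $a$ and $b$.
\end{lemma}

\subsection{The recursion}

To fit from $m$ features, we split them into $t$ groups and merge the groups in one at a time. The anchor $b$ for the next group is computed recursively. During that computation we hold only the current anchor $a$, so each level of recursion adds one to the width.

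Splitting into halves would give $O(m^2)$ agents at logarithmic width. It is better to use more groups. Suppose that the inner level uses $O(m^{2+\eps})$ agents on $m$ features. The outer level then uses
\[
 O\bigl(tm^2+t(m/t)^{2+\eps}\bigr)
\]
agents, and the two terms balance at $t=m^{\eps/(2+\eps)}$. One level thus replaces $\eps$ by $\eps/(2+\eps)$. Starting from $\eps=1$ in Theorem~\ref{thm:four}, we obtain $1/3$, $1/7$, $1/15$, and so on. Lemma~\ref{lem:recursion} shows that the leading constant does not grow with the number of levels, which lets us take about $\log_2\log_2d$ of them.

\section{Two parents per agent}
\label{sec:two}

Bateni et al.\ \cite[Lemma 6.1]{Networks} prove that there is an absolute constant $\gamma$ with the following property. An agent with one feature and three parents can be replaced by a fixed gadget of at most $\gamma$ agents, each observing that feature and having at most two parents. The gadget gives the same prediction on every distribution with finite second moments. Their constant is very large, but it does not depend on $d$, so it costs only an additive constant in width. The proof is in Appendix~\ref{app:two}.

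\begin{theorem}
\label{thm:two}
With at most two parents per agent, there are networks that are exact on every distribution with finite second moments and have either of the following bounds:
\begin{enumerate}
\item[(a)] width $\log_2(1/\eps)+O(1)$ and $O(d^{2+\eps})$ agents, for any $0<\eps\le1$;
\item[(b)] width $\log_2\log_2d+O(1)$ and $O(d^2)$ agents.
\end{enumerate}
Here $d\ge2$, and the implied constants are absolute.
\end{theorem}

\appendix

\section{Proofs for the preliminaries}
\label{app:preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:omit}]
Let $q=\fit(K)$. The vector $u-q=(Y-q)-(Y-u)$ is orthogonal to $K$, and so is $v-q$. Hence $K+\spn\{u,v\}$ is the orthogonal sum of $K$ and $E=\spn\{u-q,v-q\}$. Its fit is $q+P_EY$, which lies in $K'+\spn\{u,v\}$ because $q\in K'$. Now apply \eqref{eq:nested}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Since $W_i\subseteq V$, each $Q_{W_i}$ restricts to an orthogonal projection of $V$. With $R=Q_{W_m}\cdots Q_{W_1}$ and $R^*$ its adjoint, we have $T=R^*R$. Thus $T$ is self-adjoint and $\ip v{Tv}=\nrm{Rv}^2$. Suppose that $v$ is not orthogonal to some $W_i$, and take the first such $i$. The first $i-1$ projections fix $v$, the $i$th strictly decreases its norm, and the others cannot increase the norm. So $\nrm{Rv}<\nrm v$.
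\end{proof}

\section{Proofs for width four}
\label{app:four}

\subsection{Sweeps with an anchor}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
We begin with one step. If $u_0=a$, then $u_1=a$ and $Q_{W_1}u_0=0$, so we may take $\tau=1$. Suppose that $u_0\ne a$. Since $Y-a\perp a$,
\[
 \MSE(u_0)=\MSE(a)-2\ip{Y-a}{u_0}+\nrm{u_0-a}^2.
\]
The hypothesis on the error therefore gives $\ip{Y-a}{u_0}>0$. Let $v=Q_{W_1}u_0$. We have $v\perp a$ because $a\in W_1$, and $Y-a\perp u_0-v$ because $u_0-v\in W_1$. Hence
\[
 \ip Yv=\ip{Y-a}v=\ip{Y-a}{u_0}>0.
\]
In particular, $v\ne0$. The space $W_1+\spn\{u_0\}$ is the orthogonal sum of $W_1$ and $\spn\{v\}$, so $u_1=a+\tau v$ with $\tau=\ip Yv/\nrm v^2>0$.

The error does not increase along a sweep. The same argument thus applies at every step and gives $u_i=a+\tau_iQ_{W_i}u_{i-1}$ with $\tau_i>0$. Since $Q_{W_i}a=0$ for every $i$, substituting each of these equations into the next proves the lemma with $\tau=\tau_1\cdots\tau_m$.
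\end{proof}

\subsection{The short recurrence}

\begin{proof}[Proof of Lemma~\ref{lem:recurrence}]
All vectors in \eqref{eq:recurrence} lie in $V$. If $q_j=g$, then \eqref{eq:nested} gives $y_j=g$ and $q_{j+1}=g$. So the sequence stays at $g$ once it gets there.

Let $K_j=K+\spn\{Tq_0,\ldots,Tq_{j-1}\}$, with $K_0=K$. We prove by induction that if none of $q_0,\ldots,q_{j-1}$ equals $g$, then
\begin{equation}
\label{eq:invariant}
 q_j=\fit(K_j),\qquad K_j=K+\spn\{q_0,\ldots,q_j\},\qquad \dim K_j=\dim K+j.
\end{equation}
This proves the lemma. Indeed, at $j=\dim V-\dim K$, either the sequence has already reached $g$, or $K_j=V$ and $q_j=g$.

The claim holds for $j=0$. Assume that \eqref{eq:invariant} holds at all indices up to $j$ and that $q_j\ne g$.

\emph{A new direction.} Define
\[
 r=g-q_j,\qquad z=Q_K(r-Tr).
\]
The vector $r$ is nonzero and orthogonal to $K_j\supseteq K$. Since $r-Tr=(g-Tg)+Tq_j-q_j$, condition (i) shows that $z-(Tq_j-q_j)\in K$. Therefore
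\[
 y_j=\fit(K,q_j,z),\qquad K_{j+1}=K_j+\spn\{z\}.
\]
Using $Y-g\perp V$, then $r\perp K$, and then condition (ii), we get
\[
 \ip{Y-q_j}z=\ip rz=\ip r{r-Tr}>0.
\]
So $y_j$ has strictly smaller error than $q_j$, which is the best prediction in $K_j$. It follows that $y_j\notin K_j$. The fit $p=\fit(K_{j+1})$ has no larger error than $y_j$, so $p\notin K_j$ as well. Thus $K_{j+1}=K_j+\spn\{p\}$ has dimension $\dim K_j+1$. It remains to prove that $q_{j+1}=p$.

For $j=0$, we have $y_0=p$, and \eqref{eq:nested} gives $q_1=\fit(K,y_0)=p$. From now on let $j\ge1$.

\emph{Orthogonality to the history.} Let $v$ be one of $q_0,\ldots,q_{j-1},g$. Then $v-Tv\in K_j$. For $v=g$ this is condition (i), and for $v=q_i$ it holds because $q_i,Tq_i\in K_{i+1}\subseteq K_j$. Also, $v$ is the fit from a space containing $K$, so $Q_Kv=v-q_0$ by \eqref{eq:nested}. Since $Q_K$ and $T$ are self-adjoint and $r\perp K_j$,
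\[
 \ip zv=\ip{r-Tr}{v-q_0}=\ip r{v-Tv}-\ip r{q_0-Tq_0}=0.
\]
We also have $z\perp K$ by definition. Hence
\begin{equation}
\label{eq:orthogonal}
 z\perp K_{j-1},\qquad \ip zY=\ip zg=0.
\end{equation}

\emph{Two fits suffice.} By \eqref{eq:nested}, $q_j-q_{j-1}\perp K_{j-1}$. Together with \eqref{eq:invariant} and \eqref{eq:orthogonal}, this shows that $K_{j+1}$ is the orthogonal sum of $K_{j-1}$ and $E=\spn\{q_j-q_{j-1},z\}$. Thus $p=q_{j-1}+P_EY$. Put
\[
 L=K+\spn\{q_{j-1}\},\qquad L'=L+\spn\{q_j,z\},\qquad L''=\{v\in L':v\perp z\}.
\]
Both $p$ and $y_j$ belong to $L'$. Each is the fit from a space containing $z$, so its inner product with $z$ equals $\ip Yz=0$. Hence $p,y_j\in L''$. Also $L\subseteq L''$, since $L\subseteq K_{j-1}$.

Because $z$ is a nonzero vector of $L'$, we have $\dim L''=\dim L'-1\le\dim L+1$. The vector $y_j$ is not in $L$, since it is not in $K_j$. Therefore $L''=L+\spn\{y_j\}$, which is the space defining $q_{j+1}$. This space lies in $K_{j+1}$ and contains $p$, so $q_{j+1}=p$ by \eqref{eq:nested}.
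\end{proof}

\subsection{Adding the features}

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
Let $V=U_1+\cdots+U_m+U$, $g=\fit(V)$, and $K=U+\spn\{a\}$. Define $T$ by \eqref{eq:T}. Each $W_i$ contains $a$ and lies in $U_1+\cdots+U_m$, so $a$ is an anchor for these subspaces.

We check the conditions of Lemma~\ref{lem:recurrence}. By \eqref{eq:nested}, $Q_{W_i}g=g-a$ for every $i$. Since also $Q_{W_i}a=0$, we get $Tg=g-a$. So $g-Tg=a\in K$, which is (i). The spaces $K,W_1,\ldots,W_m$ together span $V$. A nonzero $v\in V$ orthogonal to $K$ is therefore not orthogonal to every $W_i$, and Lemma~\ref{lem:product} gives (ii).

The first agent predicts $\fit(K)$. Each $q_j$ is the fit from a space containing $a$, so $\MSE(q_j)\le\MSE(a)$. By Lemma~\ref{lem:sweep}, the sweep in round $j$ returns $u=a+\tau Tq_j$ with $\tau>0$. Hence $K+\spn\{u\}=K+\spn\{Tq_j\}$, and the gadget follows \eqref{eq:recurrence}. Since $\dim V-\dim K\le\dim(U_1+\cdots+U_m)\le\rho$, its output is $g$.

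Each round has $2m-1$ agents in the sweep and two more after it. During the sweep, we store $a$, $q_{j-1}$, $q_j$, and the latest prediction of the sweep. Then $y_j$ replaces $u$, and $q_{j+1}$ replaces $q_{j-1}$. At most four predictions are stored throughout.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Start with an agent that observes $x_1$ and has no parents. For $k=1,\ldots,d-1$, apply the extension gadget with $m=\rho=k$, $U_i=\spn\{x_i\}$, and $U=\spn\{x_{k+1}\}$. By Lemma~\ref{lem:extend}, it turns $\fit(x_1,\ldots,x_k)$ into $\fit(x_1,\ldots,x_{k+1})$. The last output is $f^*$.

Only the output of one gadget is passed to the next, so the width is at most four. Every agent observes one feature and has at most three parents, and none of these choices depends on the distribution. The number of agents is
\[
 1+\sum_{k=1}^{d-1}\bigl(1+k(2k+1)\bigr)\le1+\sum_{k=1}^{d-1}\bigl((k+1)^3-k^3\bigr)=d^3.\qedhere
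\]
\end{proof}

\subsection{Following a communication graph}

\begin{proof}[Proof of Theorem~\ref{thm:parties}]
Number the parties so that the first $k$ induce a connected subgraph for every $k$. The first agent is at party $1$ and fits from that party's features. Suppose that the latest agent is at party $k<n$ and predicts the fit $a$ from the features of the first $k$ parties.

Choose a neighbor $v\le k$ of party $k+1$. Carry $a$ from party $k$ to party $v$ along a path among the first $k$ parties, with one agent at each new vertex. Each of these agents receives $a$ and repeats it, by \eqref{eq:nested}.

A depth-first traversal from $v$ gives a walk with $m\le2k-1$ vertices, counted with repetition, that visits exactly the first $k$ parties. Let $U_1,\ldots,U_m$ be the feature spans along this walk, and let $U$ be the feature span of party $k+1$. Apply the extension gadget with $\rho=d$. It first reads $U$, and in each round it reads
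\[
 U_1,\ldots,U_m,\ldots,U_1,U,U.
\]
Consecutive agents are thus at equal or adjacent parties. By Lemma~\ref{lem:extend}, the gadget ends at party $k+1$ with the fit from the first $k+1$ parties. It stores at most four predictions and uses at most three parents per agent.

This stage uses at most $k+d(4k-1)$ agents. Summing over $k<n$ gives $N=O(n^2d)$, and the last prediction is $f^*$.
\end{proof}

\section{Proofs for fewer agents with more width}
\label{app:fewer}

\subsection{The merge gadget}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Let $V=\spn\{f,x_1,\ldots,x_m\}$ and $g=\fit(V)$. For $i\le k$, the space $W_i$ contains $a$ and lies in $\spn\{f,x_I\}$, so its fit is $a$. For $i>k$, it contains $b$ and lies in $\spn\{a,x_J\}$, so its fit is $b$. The map in \eqref{eq:T} is $T=R^*MR$, where
\[
 R=Q_{W_k}\cdots Q_{W_1},\qquad
 M=Q_{W_{k+1}}\cdots Q_{W_m}\cdots Q_{W_{k+1}},\qquad
 R^*=Q_{W_1}\cdots Q_{W_k}.
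\]
Every $W_i$ contains $a$, so $Ma=0$. As in the proof of Lemma~\ref{lem:extend}, we have $Rg=R^*g=g-a$ and $Mg=g-b$. Hence $Tg=R^*M(g-a)=R^*(g-b)$, which gives
\begin{equation}
\label{eq:defect}
 g-Tg=a+R^*b.
\end{equation}

\emph{The space $K$.} Since $\MSE(b)\le\MSE(a)$, Lemma~\ref{lem:sweep} shows that $q_0=a+\tau R^*b$ with $\tau>0$. Define
\[
 K=\spn\{x_1,a,q_0\}=\spn\{x_1,a,R^*b\}.
\]
The agent predicting $q_0$ observes $x_1$ and receives $a$. Its input space therefore contains $K$, and $q_0=\fit(K)$ by \eqref{eq:nested}. Condition (i) of Lemma~\ref{lem:recurrence} follows from \eqref{eq:defect}. Condition (ii) follows from Lemma~\ref{lem:product}, because $W_1,\ldots,W_m$ span $V$.

\emph{One round.} We prove by induction that the gadget follows \eqref{eq:recurrence}. At the start of round $j$, both $q_{j-1}$ and $q_j$ are fits from spaces containing $K$. Their residuals are thus orthogonal to $K$, and
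\[
 \MSE(q_j)\le\MSE(q_0)\le\MSE(b)\le\MSE(a).
\]
Every prediction in the sweep of $q_j$ has error at most $\MSE(q_j)$. We may therefore apply Lemma~\ref{lem:sweep} to each of the three parts of the sweep, whose anchors are $a$, $b$, and $a$. For some $\tau_1,\tau_2,\tau_3>0$, these parts return
\begin{align*}
 u'&=a+\tau_1Rq_j,\\
 u''&=b+\tau_2Mu'=b+\tau_1\tau_2MRq_j,\\
 u&=a+\tau_3R^*u''=a+\tau_3R^*b+\tau_1\tau_2\tau_3Tq_j.
\end{align*}
The next agent predicts $\hat u=\fit(K,u)$. Lemma~\ref{lem:sweep}, applied to the single subspace $K$ with anchor $q_0$, gives $\hat u=q_0+\tau_4Q_Ku$ with $\tau_4>0$. Since $a$, $R^*b$, and $q_0$ lie in $K$,
\[
 K+\spn\{\hat u\}=K+\spn\{u\}=K+\spn\{Tq_j\}.
\]
The residuals of $q_j$ and $\hat u$ are orthogonal to $K$. Lemma~\ref{lem:omit} with $K'=\spn\{x_1,q_0\}$ now gives
\[
 y_j=\fit(K',q_j,\hat u)=\fit(K,q_j,\hat u)=\fit(K,q_j,Tq_j).
\]
In particular, $Y-y_j\perp K$. A second use of that lemma gives $q_{j+1}=\fit(K,q_{j-1},y_j)$, which completes the induction.

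The space $V$ is spanned by $x_1\in K$ and $m$ other vectors, so $\dim V-\dim K\le m$. By Lemma~\ref{lem:recurrence}, $q_m=g$.

\emph{The bounds.} An agent in a sweep observes $x_i$ and receives the preceding prediction and at most two of $a,b,f$. The other agents observe $x_1$ and have at most three parents. The first sweep has $k\le m$ agents, and each round has $(2m-1)+3$. The total is at most $2m^2+3m\le4m^2$, since $m\ge2$. Apart from $f$, we store $a,b,q_0,q_{j-1},q_j$ and one more prediction, which is in turn the latest prediction of the sweep, $\hat u$, and $y_j$. At the end of the round, $q_{j+1}$ takes the slot of $q_{j-1}$.
\end{proof}

\subsection{The recursion}

For an integer $s\ge1$, let $\eps_s=1/(2^s-1)$. For $s\ge2$, these numbers satisfy
\begin{equation}
\label{eq:exponent}
 (1-\eps_s)(1+\eps_{s-1})
 =\frac{2^s-2}{2^s-1}\cdot\frac{2^{s-1}}{2^{s-1}-1}
 =1+\eps_s.
\end{equation}

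\begin{lemma}
\label{lem:recursion}
For every $s\ge1$ and every set $I\subseteq[d]$ of size $m\ge1$, there is a gadget depending only on $s$ and $I$ that computes $\fit(f,x_I)$ from a stored prediction $f$, which may be zero. It has at most $32m^{2+\eps_s}$ agents, each with one feature and at most three parents. Apart from $f$, it stores at most $s+4$ predictions.
\end{lemma}

\begin{proof}
When $m=1$, we use a single agent, whatever the value of $s$. For $m\ge2$, we use induction on $s$.

Let $s=1$, and relabel so that $I=[m]$. Take the blocks $U_1=\spn\{x_1,f\}$ and $U_i=\spn\{x_i\}$ for $i\ge2$. One agent computes $\fit(U_1)$. For $k=1,\ldots,m-1$, apply the extension gadget to $U_1,\ldots,U_k$ and $U=U_{k+1}$ with $\rho=k+1$. By Lemma~\ref{lem:extend}, the result is $\fit(f,x_I)$, and at most four predictions other than $f$ are stored. An agent that reads $U_1$ in a sweep has the parents $f$, $a$, and the preceding prediction, so the limit of three parents is respected. Since $1+(k+1)(2k+1)\le(k+1)^3-k^3$ for $k\ge1$, there are at most $m^3$ agents.

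Let $s\ge2$. Put $\lambda=m^{1-\eps_s}$ and $\ell=\max\{1,\lfloor\lambda/2\rfloor\}$, so that $\ell\ge\lambda/4$. Split $I$ into $t=\lceil m/\ell\rceil$ nonempty groups $I_1,\ldots,I_t$ of size at most $\ell$. Compute $a_1=\fit(f,x_{I_1})$ with the gadget for $s-1$. For $i=2,\ldots,t$, compute $b_i=\fit(a_{i-1},x_{I_i})$ with the gadget for $s-1$, and apply the merge gadget to $a_{i-1}$ and $b_i$. By Lemma~\ref{lem:merge}, this gives
\[
 a_i=\fit(f,x_{I_1\cup\cdots\cup I_i}).
\]
The output is $a_t$.

Apart from $f$, a recursive call stores at most $s+3$ predictions of its own, together with $a_{i-1}$ when $i\ge2$. A merge stores at most $6\le s+4$. This proves the bound on stored predictions.

There are $t-1<m/\ell\le4m^{\eps_s}$ merges, each with at most $4m^2$ agents. They use at most $16m^{2+\eps_s}$ agents in total. If $\ell=1$, the recursive calls use $m$ agents. Otherwise $\ell\le\lambda/2$, and they use at most
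\[
 \sum_{i=1}^t32|I_i|^{2+\eps_{s-1}}
 \le32m\,\ell^{1+\eps_{s-1}}
 \le16m\,\lambda^{1+\eps_{s-1}}
 =16m^{2+\eps_s}
\]
agents, by \eqref{eq:exponent}. In both cases the total is at most $32m^{2+\eps_s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Apply Lemma~\ref{lem:recursion} with $I=[d]$, $s=w-4$, and $f=0$. A zero input does not change any span, so we omit it. The resulting network predicts $f^*$, has width at most $w$, and has at most $32d^{2+\eps_s}$ agents. For $s=\lceil\log_2(1+\log_2d)\rceil$, we have $2^s-1\ge\log_2d$. Then $d^{\eps_s}\le2$, and there are at most $64d^2$ agents.
\end{proof}

\section{Proof for two parents per agent}
\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take a network from Theorem~\ref{thm:tradeoff} and an order of width at most $w$. Replace each three-parent agent by the gadget of \cite[Lemma 6.1]{Networks}, and list the agents of that gadget consecutively in its place. By induction along the order, every original prediction is still computed. The number of agents grows by a factor of at most $\gamma$.

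While a gadget runs, each stored prediction either belongs to that gadget or was stored just before the replaced agent acted. The new width is therefore at most $w+\gamma$. Taking $w=4+\lceil\log_2(1+1/\eps)\rceil$ gives (a), and taking $w=4+\lceil\log_2(1+\log_2d)\rceil$ gives (b).
\end{proof}

\end{document}
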